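# A Note on Proving the Max-Flow Min-Cut Theorem by Deleting One Branch

Claude

*Autonomous unpublished manuscript*

*Summary*—This note gives a short proof that, in a finite network with finite nonnegative real capacities and with one-way or two-way branches, the maximum flow between two terminals equals the least value of a simple cut-set. One branch at the source is deleted, and the induction hypothesis is applied twice to what remains. No augmenting paths, compactness, linear programming or submodularity are used. The same argument gives an integral maximum flow when the capacities are integers. The known condition for several inputs and outputs is then deduced.

SUPPOSE that a commodity is to be carried from a node $s$ to another node $t$ of a finite network, as in Fig. 1. We regard each branch as a pair of opposite *arcs* $e$ and $\bar e$, each with a finite real capacity $c(e)\ge 0$. A one-way branch has capacity zero against its arrow, and an ordinary two-way branch has two equal capacities, but any pair of capacities is allowed.

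```
s ──→ u ──→ t
│     │     ↑
↓     ↓     │
v ──→ w ────┘
```

Fig. 1—Six one-way branches, each of capacity 1.

A *flow pattern* is a real function $f$ on the arcs with $f(\bar e)=-f(e)$. It is permitted if $f\le c$ on every arc. For a function $h$ on the arcs and a set $X$ of nodes, let $h(X)$ denote the sum of $h$ over the arcs leaving $X$. We say that $f$ *sends $F$ from $s$ to $t$* if

$$f(\{x\})=F\,\bigl(1_s(x)-1_t(x)\bigr)\quad\text{for every node }x,$$

where $1_y$ is 1 at $y$ and 0 elsewhere. It will be convenient in the induction to allow $s=t$, in which case the zero pattern sends any amount.

The answer is stated in the terms of Elias, Feinstein and Shannon.¹ A set of branches is a *cut-set* if its removal disconnects $s$ from $t$, arrows being ignored. It is *simple* if no proper subset does so. The components containing $s$ and $t$ after its removal are its *left* and *right parts*. The *value* of a simple cut-set is the total capacity of its arcs from the left part to the right part. In Fig. 1, $(sv,uw,ut)$ has value 3, whereas $(su,uw,wt)$ has value 2, because there $uw$ points from right to left.

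*Theorem:* In a finite network with finite nonnegative real capacities and distinct terminals $s,t$, there is a greatest amount that a permitted pattern sends from $s$ to $t$, and it equals the least value $V$ of a simple cut-set.

The theorem was proved in 1956 by the authors just named, by Ford and Fulkerson,² and by Dantzig and Fulkerson.³ The simplest earlier proof known to us is the now standard one by augmenting paths.⁴ It has three steps: show that a maximum flow exists; show that a path of unused capacity from $s$ to $t$ would improve it; and show that the nodes reachable from $s$ by such paths determine a saturated cut. For real capacities the first step needs compactness or a separate termination argument,⁵ since repeated augmentation may continue forever and converge to less than the maximum.⁶ Other proofs use induction. That of Elias, Feinstein and Shannon first lowers capacities until every branch lies in a minimum cut-set, then splits the network along one, and treats networks without long paths separately. Another passes through Hoffman's circulation theorem, fixing the flow arc by arc and comparing two tight cuts by submodularity.⁷ The proof below replaces the three standard steps by one induction resting on one inequality, (2). We have not found it in the literature.

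We first make the routine passage from sets of branches to sets of nodes, which the standard proof also needs in order to reach the statement above. An *$s$–$t$ cut* is a set of nodes containing $s$ but not $t$. Each branch of a simple cut-set joins its two parts, since restoring that branch reconnects the terminals. The cut-set therefore consists of the branches with exactly one end in its left part $L$, and its value is $c(L)$.

Conversely, let $X$ be an $s$–$t$ cut. Ignoring arrows, let $P$ be the component of $s$ among the nodes of $X$, and $R$ the component of $t$ among the nodes outside $P$. An arc entering $R$ must start in $P$, and so must leave $X$. The branches of these arcs form a cut-set with right part $R$. It is simple because $P$ and $R$ are connected, and its value is at most $c(X)$. Thus $V$ is the minimum of $c(X)$ over all $s$–$t$ cuts.

To see that no more than $V$ can be sent, let $f$ send $F$ from $s$ to $t$, and let $X$ be an $s$–$t$ cut. Opposite arcs inside $X$ cancel, so

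$$f(X)=\sum_{x\in X}f(\{x\})=F. \tag{1}$$

If $f\le c$, this gives $F\le c(X)$, and hence $F\le V$.

That $V$ can be sent is the case $F=V$ of the following assertion.

*If $F\ge0$ and $c(X)\ge F$ for every $s$–$t$ cut $X$, then some permitted pattern sends $F$ from $s$ to $t$.*

We use induction on the number of branches, for all capacities, terminals and amounts at once. If $s=t$ or $F=0$, take the zero pattern. Otherwise $c(\{s\})\ge F>0$, so there is an arc $a$ from $s$ to some other node $v$. Delete its branch, and write $c'$ for the capacities in the smaller network. Choose an $s$–$t$ cut $S$ for which $A=c'(S)$ is least. If $A\ge F$ we are done by induction, so assume $A<F$.

By induction, some pattern $f\le c'$ sends $A$ from $s$ to $t$. The unused capacities $r=c'-f$ are nonnegative, and $r(S)=0$ by (1). Let $X$ be any $v$–$t$ cut. Then $S\cup X$ is an $s$–$t$ cut containing both ends of the deleted branch, and every arc leaving it leaves $S$ or $X$. Hence, using (1) again,

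$$r(X)=r(S)+r(X)\ \ge\ r(S\cup X)=c(S\cup X)-A\ \ge\ F-A. \tag{2}$$

By induction in the smaller network with capacities $r$, some pattern $g\le r$ sends $F-A$ from $v$ to $t$.

Now carry $F-A$ along $a$, and use $f+g$ on the other branches. This is permitted, since $f+g\le c'$ and $A<F\le c(S)\le A+c(a)$. The net outflows are

$$A(1_s-1_t)+(F-A)(1_s-1_v)+(F-A)(1_v-1_t)=F(1_s-1_t).$$

The assertion, and with it the theorem, is proved.

In Fig. 1, for example, take $F=2$ and delete $sv$. Then $A=1$, and $f$ might send its unit along $s,u,w,t$. This leaves a unit of capacity from $w$ back to $u$, and $g$ sends its unit along $v,w,u,t$. The two cancel on $uw$, and when $sv$ is restored the other five branches are full.

It may be observed that the proof only adds, subtracts and compares finitely many numbers. It therefore holds word for word with capacities and flows in any totally ordered abelian group. In particular, integral capacities admit an integral maximum flow, with no further argument. The proof is not an efficient algorithm, however, since each step selects a minimum cut and may call on the induction twice.

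The problem with several inputs and outputs is settled as follows. Let a real amount $b(x)$ be prescribed at each node $x$, positive at inputs, negative at outputs and zero elsewhere. A permitted pattern with $f(\{x\})=b(x)$ for all $x$ exists if and only if the following conditions, given here in Gale's form,⁸ are met:

1) The sum of $b$ over all nodes is zero.
2) $\sum_{x\in X}b(x)\le c(X)$ for every set $X$ of nodes.

Both are necessary by the first equality in (1), which holds for every pattern and every set of nodes.

For sufficiency we use the augmented network of Elias, Feinstein and Shannon. Join a new node $s$ to each input $x$, and each output $x$ to a new node $t$, by a one-way branch of capacity $|b(x)|$. By condition 1, the new branches at $s$ and those at $t$ have the same total capacity $C$. For a set $X$ of original nodes, the cut $\{s\}\cup X$ has capacity

$$C-\sum_{x\in X}b(x)+c(X),$$

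where $c(X)$ refers to the original network. By condition 2 this is at least $C$, so $C$ can be sent from $s$ to $t$. Doing so fills every new branch, and the pattern on the original branches then has the prescribed outflows.

## ACKNOWLEDGMENT

Induction on the branches with the aid of a minimum cut is the idea of Elias, Feinstein and Shannon, whose proof is the closest to this one in outline. The network of unused capacities is taken from the augmenting-path method.⁴ The principle of sending as much as possible from one source before serving a second is known from the work of Minieka and of Megiddo,⁹ where it is developed from existing flow theory. The contribution here is the observation that deleting a branch at the source makes this principle, through (2), an inductive proof of the theorem itself.

---

¹ P. Elias, A. Feinstein and C. E. Shannon, "A note on the maximum flow through a network," *IRE Trans. Inform. Theory*, vol. IT-2, pp. 117–119, 1956.

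² L. R. Ford, Jr. and D. R. Fulkerson, "Maximal flow through a network," *Can. J. Math.*, vol. 8, pp. 399–404, 1956.

³ G. B. Dantzig and D. R. Fulkerson, "On the max-flow min-cut theorem of networks," in *Linear Inequalities and Related Systems*, Ann. Math. Studies, no. 38, Princeton, 1956.

⁴ L. R. Ford, Jr. and D. R. Fulkerson, "A simple algorithm for finding maximal network flows and an application to the Hitchcock problem," *Can. J. Math.*, vol. 9, pp. 210–218, 1957. For a modern account see A. Schrijver, *Combinatorial Optimization*, Springer, 2003, ch. 10.

⁵ E. A. Dinits, *Dokl. Akad. Nauk SSSR*, vol. 194, pp. 754–757, 1970; J. Edmonds and R. M. Karp, "Theoretical improvements in algorithmic efficiency for network flow problems," *J. ACM*, vol. 19, pp. 248–264, 1972.

⁶ U. Zwick, "The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate," *Theoret. Comput. Sci.*, vol. 148, pp. 165–170, 1995; S. Backman and T. Huynh, "Transfinite Ford–Fulkerson on a finite network," arXiv:1504.04363.

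⁷ See A. Frank, *Connections in Combinatorial Optimization*, Oxford University Press, 2011.

⁸ D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, pp. 1073–1082, 1957.

⁹ E. Minieka, "Maximal, lexicographic, and dynamic network flows," *Operations Res.*, vol. 21, pp. 517–527, 1973; N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Math. Programming*, vol. 7, pp. 97–107, 1974.
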